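# Higher-Order Lower Bounds on the Expectation of a Convex Function: A Dimension-Free Characterization for Product Moments

Claude

*Autonomous unpublished manuscript*

Suppose that a random vector lies in a hyperrectangle and has the same moments, up to order $k$, as a given vector $\xi$ with independent bounded components. We ask which distributions then provide a lower bound on the expectation of every convex function. In standardized coordinates, every such distribution is dominated by $\xi$ in the convex order and is supported in a Euclidean ball of radius $O(\sqrt k)$. Conversely, every distribution that is dominated by $\xi$ and supported in a ball of radius $r$ provides such a bound with $k=O(1+r^2)$, once it is contracted toward the mean by a factor $1-\delta$. The constants depend on $\delta$, on the standardized range, and on the mass near the endpoints of the marginals. They do not depend on the dimension or the number of scenarios. In the same setting and up to the same contraction, a conditional Jensen bound on $N$ equally likely cells needs only moments of order $O(\log N)$, and a $k$th-order bound that minimizes over $M$ distributions is matched by a single distribution of order $O(k+\log M)$.

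*Key words:* stochastic programming approximations; generalized moment problems; convex order

*MSC subject classification:* Primary: 90C15; secondary: 60E15, 41A17

## 1. Introduction.

In this paper, we characterize the distributional lower bounds on the expectation of a convex function that follow from moments of order $k$. The prescribed moments are those of a vector with independent bounded components, but the unknown distribution may be dependent. The characterization holds up to an arbitrarily small contraction and a constant factor in $k$.

A distributional approximation replaces the unknown distribution by one that bounds the expectation of all convex functions at once. Such bounds suit stochastic programming because the same scenarios serve for every first-stage decision; see Maggioni and Spinelli [17] for a survey. When only the mean is known, Jensen's point mass is the only lower bound of this kind. Edirisinghe [9] obtains a second-order bound by weighting the distribution with barycentric coordinates. Dokov and Morton [8] strengthen it by taking the smallest of four expectations, or of $4^d$ expectations when there are $d$ independent components.

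Dokov and Morton contrast two ways to improve on Jensen's bound. One partitions the support, as in Huang et al. [13] and Birge and Wets [4], and the other uses more moments. They also suggest branching into more cases. This raises three questions. Which bounds can moments of a given order justify? How do they compare with bounds from partitions? How much can branching add?

For product moments, we answer the first question by two conditions: the approximation must be a valid lower bound under independence, and its scenarios must lie within distance of order $\sqrt k$ of the mean. The other two questions are addressed by corollaries. Under a uniform assumption on the marginals, which holds for example when they are identical, no constant depends on the dimension.

Univariate extremal distributions for moment classes are treated by Hürlimann [14]. Multivariate moment problems for a given function are studied by Bertsimas and Popescu [3] and, under conditions on divided differences, by Mádi-Nagy and Prékopa [16]. We know of no earlier characterization of the multivariate lower bounds that hold for all convex functions. A dimension-free comparison in the opposite direction is due to van Handel [23]: a centered subgaussian vector is dominated in the convex order by a constant multiple of a Gaussian vector.

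Work on limited independence is also related. It bounds the order needed to approximate the probability of a DNF formula [1], a half-space [6], or a function of several half-spaces [15]. In [1, 15] the order grows with the number of terms or half-spaces, whereas our convex functions may have any number of pieces. Closest in this respect is Sheshadri [21], who shows that $O(w)$-wise independent bits hit any sufficiently spread family of sets of size $w$.

Section 2 fixes the setting. Section 3 states the main theorem, reduces it to three propositions, and gives its consequences. The propositions are proved in §§4, 5, and 7. The last of them rests on an inequality for complex noise operators, developed in §6. Section 8 is a summary.

## 2. The moment class and the convex order.

Our statements are unaffected by shifting and rescaling the components, so we standardize them. Fix $R\ge1$ and a function $\gamma\colon(0,\infty)\to(0,1]$. We assume the following throughout.

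**Assumption A.** The components of $\xi=(\xi_1,\dots,\xi_d)$ are independent, with mean 0 and variance 1. The smallest closed interval $[a_i,b_i]$ carrying $\xi_i$ lies in $[-R,R]$, and
$$\Pr(\xi_i\le a_i+v)\ge\gamma(v),\qquad \Pr(\xi_i\ge b_i-v)\ge\gamma(v)\qquad\forall\,v>0.$$

If the standardized marginals come from a fixed finite list of bounded distributions, then one pair $(R,\gamma)$ works for every $d$. Since $E(b_i-\xi_i)(\xi_i-a_i)\ge0$, we have $-a_ib_i\ge1$, and hence $\min\{-a_i,b_i\}\ge1/R$.

Let $\mathcal P_k$ be the class of random vectors $X$ in $[-R,R]^d$ with $Eq(X)=Eq(\xi)$ for all polynomials $q$ of total degree at most $k$, where $k\geq 1$. For integrable vectors, write $\eta\preceq X$ if $Ef(\eta)\le Ef(X)$ for every convex $f\colon\mathbb R^d\to\mathbb R$. We call $\eta$ a *lower bound of order $k$* if $\eta\preceq X$ for all $X\in\mathcal P_k$, that is,
$$Ef(\eta)\le\inf_{X\in\mathcal P_k}Ef(X)\qquad\text{for every convex } f. \tag{1}$$

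We use the following standard facts [19].

- The order $\preceq$ is preserved by linear maps, by mixtures, and by concatenation of independent vectors.
- If $\eta$ is centered and $0\le s\le1$, then $s\eta\preceq\eta$.
- For centered real variables, $Y\preceq Z$ if and only if $E(\pm Y-v)_+\le E(\pm Z-v)_+$ for both signs and all $v\ge0$.
- (Strassen [22].) $Y\preceq Z$ if and only if the two vectors can be coupled so that $E[Z\mid Y]=Y$.

The Euclidean norm is denoted $|\cdot|$. If $Y$ has independent components in $[-R,R]$, then
$$\operatorname{var}(t\cdot Y)\le R^2|t|^2,\qquad Ee^{t\cdot(Y-EY)}\le e^{R^2|t|^2/2}, \tag{2}$$
the latter by Hoeffding's lemma [12].

On a product probability space, let $E_i$ integrate out coordinate $i$, and define
$$T_z=\prod_{i=1}^d\big(zI+(1-z)E_i\big),\qquad z\in\mathbb C.$$
For $z\in[0,1]$, this is the self-adjoint Markov operator that keeps each coordinate with probability $z$ and otherwise resamples it.

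Finally, given an integer $n$ and a vector $X$ in $[-R,R]^d$, let $\beta(X)$ have conditionally independent binomial components with $n$ trials and success probabilities $(X_i+R)/2R$. Put
$$\beta=\beta(\xi),\qquad \zeta=E[\xi\mid\beta].$$
The pairs $(\xi_i,\beta_i)$ are independent, so $\zeta_i$ depends only on $\beta_i$.

## 3. A characterization of higher-order lower bounds.

**THEOREM 3.1.** *Let Assumption A hold and let $\delta\in(0,1)$. There is a constant $C=C(\delta,R,\gamma)$ such that the following hold in every dimension.*

(a) *If $\eta$ is a lower bound of order $k$, then $\eta\preceq\xi$ and $|\eta|\le5R\sqrt k$ almost surely.*

(b) *If $\eta\preceq\xi$ and $|\eta|\le r$ almost surely, then $(1-\delta)\eta$ is a lower bound of every order $k\ge C(1+r^2)$.*

The proof uses three propositions. In the last two, and in the rest of the paper, $\tau\in(0,1)$ and $\rho=1-\tau$.

**PROPOSITION 3.1.** *Let $\theta_1,\dots,\theta_M$ be unit vectors, $0<\varepsilon\le1/2$, and*
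$$L=2R\sqrt{k\log36+\log(M/\varepsilon)}.$$
*Some $X\in\mathcal P_k$ has density at most $1/(1-\varepsilon)$ with respect to the law of $\xi$ and satisfies $\max_m\theta_m\cdot X\le L$ almost surely.*

**PROPOSITION 3.2.** *There are $n$ and $C$, depending only on $\tau,R,\gamma$, with the following property. Suppose $\eta\preceq\xi$ takes finitely many values $y_j$, with probabilities $\alpha_j>0$ and $|y_j|\le r$. Then there are functions $g_j\ge0$ of $\beta$ such that*
$$\sum_j\alpha_jg_j=1,\qquad Eg_j=1,\qquad Eg_j^2\le K, \tag{3}$$
*with $K=e^{C(1+r^2)}$, and $E[g_j\zeta]=\rho^4y_j$.*

**PROPOSITION 3.3.** *There is $C=C(\tau,R)$ with the following property. Let finitely many weights $\alpha_j>0$ and functions $g_j\ge0$ of $\beta$ satisfy (3), and let $k\ge Cn\log(eK)$. Then*
$$\sum_j\alpha_jf\big(\rho^3E[g_j\zeta]\big)\le Ef(X)$$
*for every convex $f$ and every $X\in\mathcal P_k$.*

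PROOF OF THEOREM 3.1. (a) We have $\eta\preceq\xi$ because $\xi\in\mathcal P_k$. For a unit vector $\theta$, apply Proposition 3.1 with $M=1$ and $\varepsilon=1/2$, so that $L\le5R\sqrt k$. Taking $f(x)=(\theta\cdot x-L)_+$ in (1) gives $\theta\cdot\eta\le L$ almost surely. Now let $\theta$ range over a countable dense set.

(b) Conditional expectations of $\eta$ on finite partitions satisfy the same hypotheses and approximate $\eta$ uniformly. So we may assume that $\eta$ takes finitely many values. Apply Propositions 3.2 and 3.3 with $\rho^7=1-\delta$. □

In the two corollaries, Assumption A remains in force and $C$ depends only on $\delta,R,\gamma$. The first converts partitions into moments, with no restriction on the shape of the cells.

**COROLLARY 3.1.** *Partition $\mathbb R^d$ into measurable cells, each of probability at least $p$ under $\xi$, and let $\eta$ be the conditional mean of $\xi$ given its cell. Then $(1-\delta)\eta$ is a lower bound of every order $k\ge C\log(2/p)$.*

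PROOF. Clearly $\eta\preceq\xi$. If $y$ is the conditional mean on a cell, Jensen's inequality and (2) give $pe^{t\cdot y}\le e^{R^2|t|^2/2}$. The choice $t=y/R^2$ yields $|y|^2\le2R^2\log(1/p)$. □

The second concerns bounds that, like that of [8], take a minimum over several distributions, none of which need be valid alone.

**COROLLARY 3.2.** *Let $\eta_1,\dots,\eta_M$ be bounded random vectors such that $\min_mEf(\eta_m)\le Ef(X)$ for every convex $f$ and every $X\in\mathcal P_k$. Then there is a single $\eta$ that is a lower bound of every order at least $C(k+\log M)$ and satisfies*
$$Ef(\eta)\ge\min_mEf\big((1-\delta)\eta_m\big)\qquad\text{for every convex } f.$$

PROOF. Let $\varepsilon=\delta/2$, and let $L$ be as in Proposition 3.1. Call $m$ *distant* if $\Pr(|\eta_m|>L)>0$. For each distant $m$, choose a unit vector with $\Pr(\theta_m\cdot\eta_m>L)>0$. Choose the other $\theta_m$ arbitrarily, and take $X$ from the proposition.

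As $f$ ranges over convex functions, the vectors $(Ef(\eta_m)-Ef(X))_{m\le M}$ form a convex cone that misses the open positive orthant. By separation, some mixture $\bar\eta$ of the $\eta_m$ satisfies $\bar\eta\preceq X$. The functions $(\theta_m\cdot x-L)_+$ show that distant indices have weight zero. Thus $|\bar\eta|\le L$.

The law of $\xi$ is a mixture of the law of $X$, with weight $1-\varepsilon$, and another centered law. Hence
$$Ef(\xi)\ge(1-\varepsilon)Ef(X)+\varepsilon f(0)\ge Ef\big((1-\varepsilon)\bar\eta\big).$$
By Theorem 3.1(b), $(1-\varepsilon)^2\bar\eta$ is a lower bound of the stated orders. Therefore so is $\eta=(1-\delta)\bar\eta$. □

EXAMPLE 3.1. Let the $\xi_i$ be symmetric. Form $\eta$ by keeping the $s$ components of largest absolute value, with ties broken by index, and setting the others to zero. Averaging over the discarded signs shows that $\eta\preceq\xi$, and $|\eta|\le R\sqrt s$. So $(1-\delta)\eta$ is a lower bound of order $O(s)$, however large $d$ is. For continuous marginals, it has a continuum of scenarios.

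EXAMPLE 3.2. For independent components in $[-R,R]$, Edirisinghe's distribution is uniform on $\{-1/R,1/R\}^d$. Its scenarios have norm $\sqrt d/R$, so it can be a lower bound of order $k$ only if $k\ge d/(25R^4)$. The same restriction applies to the stronger multivariate bound of [8]. Thus, if independence is replaced by moment conditions, these product bounds need cross moments of order proportional to $d$.

For a two-stage program whose recourse function $f(x,\cdot)$ is finite and convex, the theorem gives a problem $\min_x cx+Ef(x,(1-\delta)\eta)$ that bounds the optimal value from below under every distribution in $\mathcal P_k$. It has the same number of scenarios as $\eta$.

Two qualifications in part (b) are necessary, even for $d=1$. First, the contraction cannot be omitted. If $k\geq2$ and $\xi\preceq X\in\mathcal P_k$, equality of variances forces equality of laws, yet $\mathcal P_k$ contains discrete laws even when $\xi$ is continuous. Second, $C$ must depend on $\gamma$. Before standardization, mix the uniform law on $[-1,1]$ with an atom at 4. For fixed $k$ and a sufficiently small atom, a law on $[-1,1]$ has the same first $k$ moments, because the uniform moments are interior to the moment space. Then $\xi/2$ is not a lower bound of order $k$.

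## 4. Distributions that avoid given half-spaces.

For signs, Bazzi [2] constructs $k$-wise independent distributions with a bounded coordinate sum, at the same scale $\sqrt k$ and for a range of $k$. The argument below covers arbitrary directions and bounded marginals.

PROOF OF PROPOSITION 3.1. Let $q$ be a polynomial of degree at most $k$ with $E|q(\xi)|=1$. Let $S=\theta\cdot\xi$ for a unit vector $\theta$, and put $\Phi(\lambda)=E[|q|e^{\lambda S}]$.

For $0\le v\le1/2$, inequality (2) gives $T_ve^{\lambda S}\le e^{v\lambda S+R^2\lambda^2/2}$. By self-adjointness and Hölder's inequality,
$$E\big[|T_vq|e^{\lambda S}\big]\le e^{R^2\lambda^2/2}\,\Phi(v\lambda)\le e^{R^2\lambda^2/2}\max\{1,\Phi(\lambda)\}^{1/2}.$$
The function $v\mapsto E[\operatorname{sgn}(q)e^{\lambda S}T_vq]$ is a polynomial of degree at most $k$ whose value at 1 is $\Phi(\lambda)$. By Chebyshev's extremal inequality, this value is at most $6^k$ times its maximum modulus on $[0,1/2]$. It follows that $\Phi(\lambda)\le36^ke^{R^2\lambda^2}$.

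Let $B=\{\max_m\theta_m\cdot\xi>L\}$ and take $\lambda=L/2R^2$. For every polynomial $q$ of degree at most $k$, we obtain
$$E[|q|1_B]\le M\,36^ke^{-L^2/4R^2}E|q|=\varepsilon E|q|.$$
Hence $q1_{B^c}\mapsto E[q1_B]$ is a well-defined functional of norm at most $\varepsilon/(1-\varepsilon)$ on a subspace of $L_1(B^c)$. By the Hahn–Banach theorem, it is represented by a function $u$ with $|u|\le\varepsilon/(1-\varepsilon)\le1$. The density $(1+u)1_{B^c}$ has the required properties. □

## 5. From a bounded radius to bounded likelihood ratios.

A martingale coupling of $\eta$ and $\xi$ may have very large likelihood ratios, even when $\eta$ is small. We construct a better coupling by blurring $\eta$ before applying Strassen's theorem. The binomial observations amount to Bernstein approximation, which is used for upper bounds in [7].

PROOF OF PROPOSITION 3.2. Put $\omega=\tau/2R$, so that $2\omega\le\tau\min\{-a_i,b_i\}$. In univariate comparisons we treat upper tails, since lower tails are symmetric.

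*Step 1. Choice of $n$.* Choose $n$ with $R/\sqrt n\le\omega\gamma(\omega)$. Comparing $\zeta_i$ in mean square with the estimator $2R\beta_i/n-R$ gives $E|\xi_i-\zeta_i|\le R/\sqrt n$.

For $0\le v<\rho b_i$, the difference $(\xi_i-v)_+-(\rho\xi_i-v)_+$ is nonnegative, and it is at least $\omega$ when $\xi_i\ge b_i-\omega$. Therefore $E(\rho\xi_i-v)_+\le E(\zeta_i-v)_+$. This also holds trivially for $v\ge\rho b_i$. By independence,
$$\rho\xi\preceq\zeta. \tag{4}$$

*Step 2. Blurring.* Let $G_i=\omega\mathbb Z\cap[a_i+\omega,b_i-\omega]$, which contains $0$ and $\pm\omega$. For $0\le v\le b_i-\omega$, we have $E(\xi_i-v)_+\ge(\omega/2)\gamma(\omega/2)$. Consequently, any centered variable $D_i$ on $G_i$ with
$$\Pr(D_i\ne0)\le\omega\gamma(\omega/2)/2R$$
satisfies $D_i\preceq\xi_i$. Mix the point mass at 0 with the centered laws on $\{z,-\omega\operatorname{sgn}z\}$, for $z\in G_i\setminus\{0\}$. This produces such a $D_i$ with mass at least $c=c(\tau,R,\gamma)>0$ at every point of $G_i$.

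For $y\in\prod_i[a_i,b_i]$, define a product law $\mu_y$ on $\prod_iG_i$ as follows. Round $\rho y_i$ randomly to a neighboring multiple of $\omega$, preserving its mean. Then, with probability $\tau$, replace the result by an independent copy of $D_i$. The mean of $\mu_y$ is $\rho^2y$.

The rounded value is nonzero with probability at most $|y_i|/\omega$. So the $i$th marginals of $\mu_y$ and $\mu_0$ differ by at most $2|y_i|/\omega$ in $\ell_1$, and each mass of the latter is at least $\tau c$. Hence
$$\sum_z\frac{\mu_y(z)^2}{\mu_0(z)}\le\prod_i\Big(1+\frac{4y_i^2}{\omega^2\tau c}\Big)\le e^{C|y|^2}. \tag{5}$$

The values of $\eta$ lie in $\prod_i[a_i,b_i]$, and we claim that $\sum_j\alpha_j\mu_{y_j}$ is dominated by $\xi$. A sign that is positive with conditional probability $(1+\xi_i/R)/2$ gives $\xi_i$ conditional means $\pm1/R$. Thus every centered variable bounded by $\tau/R$ is dominated by $\tau\xi_i$. Given $\eta$, the rounding errors are independent variables of this kind. The rounded vector is therefore dominated by $\rho\eta+\tau\xi'$, where $\xi'$ is an independent copy of $\xi$, and hence by $\xi$. Replacing any fixed set of components by independent $D_i$ preserves this domination. Averaging over that set proves the claim. The same argument applies to $\mu_0$.

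*Step 3. The coupling.* Put $\nu_j=\rho\mu_{y_j}+\tau\mu_0$, and let $Y$ have law $\nu=\sum_j\alpha_j\nu_j$. Then $Y\preceq\xi$, $\nu\ge\tau\mu_0$, and $\nu_j$ has mean $\rho^3y_j$. By (4) and Strassen's theorem, we may couple $Y$ and $\beta$ so that $E[\zeta\mid Y]=\rho Y$. Define
$$g_j=E\big[\nu_j(Y)/\nu(Y)\,\big|\,\beta\big].$$
The two equalities in (3) are immediate, and $E[g_j\zeta]=\rho^4y_j$. Jensen's inequality and (5) give
$$Eg_j^2\le\sum_z\nu_j(z)^2/\nu(z)\le\tau^{-1}e^{Cr^2}.\qquad\square$$

## 6. Approximate partitions of unity.

Edirisinghe's construction [9] uses nonnegative polynomial weights that sum to one. We construct nonnegative weights whose sum is only close to one. The error is controlled by moments, so it stays small throughout the moment class.

In this section, we work on a finite product probability space whose points have positive mass. Constants depend only on $\tau$, and functions may be vector valued.

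Let $g=\sum_Jg_J$ be the orthogonal Efron–Stein decomposition [20, Chapter 8]. Here $g_J$ depends only on the coordinates in $J$, and $E_ig_J=0$ for $i\in J$. We call $|J|$ its *level*. Then $T_zg=\sum_Jz^{|J|}g_J$. A function has *coordinate degree* at most $N$ if it has no level above $N$, or equivalently if it is a sum of functions of at most $N$ coordinates each. Define
$$\mathcal E(g)=\sum_J|J|\,\|g_J\|_2^2=\sum_i\|g-E_ig\|_2^2,\qquad \|g\|_*=\big\|T_\rho|g|^2\big\|_2^{1/2}.$$
The quantity $\|\cdot\|_*$ is a mixed $L_4(L_2)$ norm, and $\|g\|_*\le\|g\|_4$.

Complex noise parameters and conformal maps are used for polynomial inequalities by Mendel and Naor [18] and by Eskenazis and Ivanisvili [10]; see also Weissler [24]. In $L_4$, the admissible region for $z$ has a corner at 1, which costs a power of the degree. Indeed, the $L_4$ Jackson inequality of the optimal order is false, by duality from Heilman and Ivanisvili [11]. The next lemma shows that the corner disappears for $\|\cdot\|_*$. Its weighted $L_2$ argument is in the spirit of Davies [5].

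**LEMMA 6.1.** *Let $\Gamma$ be the convex hull of the two discs*
$$\Gamma_0=\{z:|1-z|^2\le(\tau^2/3)(1-|z|^2)\},\qquad\Gamma_1=\{z:|z|\le1/3\}.$$
*Then $\|T_zg\|_*\le\|g\|_4$ for every $z\in\Gamma$.*

PROOF. *Case 1. $z\in\Gamma_0$.* We show that, for every $w\ge0$,
$$E\big[(T_\rho w)|T_zg|^2\big]\le E\big[(T_\rho w^2)^{1/2}|g|^2\big]. \tag{6}$$
It suffices to treat scalar $g$. First take one coordinate and normalize $Ew=1$. Put
$$V=\operatorname{var}w,\qquad u=T_\rho w=\rho w+\tau,\qquad v=(T_\rho w^2)^{1/2}.$$
The cases $V=0$ and $z=1$ are immediate, so exclude them. We have
$$v^2-u^2=\rho\tau(w-1)^2+\tau V\ge\tau V,$$
and, because $u\ge\tau$,
$$\chi:=E\frac{(u-1)^2}{u}=E\frac1u-1\le\frac{\min\{V,1\}}{\tau}.$$
Write $g=g_0+g_1$ with $g_0=Eg$, and put $A^2=E[u|g_1|^2]$. Then
$$\begin{aligned}
E[u|T_zg|^2]-E[u|g|^2]&=2\operatorname{Re}\big((z-1)\overline{g_0}\,E[(u-1)g_1]\big)-(1-|z|^2)A^2\\
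&\le2|1-z|\,|g_0|\sqrt\chi\,A-(1-|z|^2)A^2\\
&\le(\tau^2/3)\,\chi|g_0|^2 .
\end{aligned}$$
The Cauchy–Schwarz inequality gives $|g_0|^2\le E[(v-u)|g|^2]\,E[1/(v-u)]$. Moreover,
$$\chi\,E\frac1{v-u}\le\chi\,\frac{E(u+v)}{\tau V}\le\frac{\min\{V,1\}\,(1+\sqrt{1+V})}{\tau^2V}\le\frac3{\tau^2}.$$
So the difference above is at most $E[(v-u)|g|^2]$, which proves (6) for one coordinate.

For several coordinates, write $T=T'T''$, where $T'$ acts on the first coordinate. The one-coordinate result and Minkowski's inequality bound the left side of (6) by
$$E\big[(T'_\rho(T''_\rho w)^2)^{1/2}\,|T''_zg|^2\big]\le E\big[T''_\rho\big((T'_\rho w^2)^{1/2}\big)\,|T''_zg|^2\big].$$
Induction, with the first coordinate fixed, proves (6). Its right side is at most $\|w\|_2\|g\|_4^2$, and taking the supremum over $\|w\|_2=1$ completes this case. The argument allows a different parameter $z_i\in\Gamma_0$ in each coordinate.

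*Case 2. $z\in\Gamma_1$.* We show that the factor of $T_z$ on any one coordinate is an $L_4$ contraction. With $g=g_0+g_1$ as before, put $Y_z=|g_0+zg_1|^2-|g_0|^2$. Then
$$E|T_zg|^4=|g_0|^4+2|z|^2|g_0|^2E|g_1|^2+EY_z^2.$$
Using $Y_z^2\le8|z|^2|g_0|^2|g_1|^2+2|z|^4|g_1|^4$ and $|g_1|^4\le2Y_1^2+8|g_0|^2|g_1|^2$, we get
$$E|T_zg|^4\le|g_0|^4+(10|z|^2+16|z|^4)|g_0|^2E|g_1|^2+4|z|^4EY_1^2\le E|g|^4.$$

Finally, any $z\in\Gamma$ is a convex combination of some $z_0\in\Gamma_0$ and $z_1\in\Gamma_1$. Then $T_z$ is an average of operators that use $z_1$ on some coordinates and $z_0$ on the rest. Apply Case 2 to the former coordinates, and then Case 1 with parameters $z_0$ and $1$. □

**LEMMA 6.2.** *For every integer $N\ge1$, there is a real linear operator $\Pi$, acting componentwise, with the following properties.*

(i) *$\Pi g$ has coordinate degree at most $N$, $\|\Pi g\|_2\le\|g\|_2$, and $\|\Pi g-g\|_2^2\le C\mathcal E(g)/N$.*

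(ii) *If $S=\sum_iS_i$, where $S_i$ is a real centered function of coordinate $i$, then*
$$\|S\,\Pi g-\Pi(Sg)\|_2\le3\|S\|_2\|g\|_2.$$

(iii) *If $|g|\le1$, $1/N\le\varepsilon\le1$, and $e$ is a constant vector, then*
$$\|\Pi g-g\|_*^4\le C\Big(\frac{\mathcal E(g)}{\varepsilon N}+\varepsilon^2\|g-e\|_4^4\Big).$$

PROOF. Let $\phi$ map the unit disc conformally onto the interior of $\Gamma$, with $\phi(0)=0$ and $\phi'(0)>0$. It extends continuously to the boundary, commutes with conjugation, and has $\phi(1)=1$. Near 1, the boundary of $\Gamma$ is a circular arc. By Schwarz reflection, $\phi$ is analytic at 1, so $|1-\phi(e^{\mathrm i\theta})|\le C|\theta|$ on $[-\pi,\pi]$.

Let $\theta$ have the Fejér density of degree $N$, which is an even trigonometric polynomial bounded by $C/(N\theta^2)$. Put $z=\phi(e^{\mathrm i\theta})$ and $\Pi=E_\theta T_z$. Integration gives
$$E_\theta\min\{1,A^2|1-z|^2\}\le CA/N\qquad\forall\,A>0. \tag{7}$$

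(i) The operator $\Pi$ multiplies level $m$ by the real number $E_\theta z^m$, which has modulus at most one. This number vanishes for $m>N$, since $\phi^m$ has a zero of order $m$ at the origin. Also $|1-z^m|\le\min\{2,m|1-z|\}$, so (7) gives $|1-E_\theta z^m|^2\le Cm/N$.

(ii) Multiplication by $S$ is the sum of a level-preserving operator, an operator $A_+$ that raises the level by one, and the adjoint of $A_+$. Here $(A_+g)_J=\sum_{i\in J}S_ig_{J\setminus\{i\}}$. By independence and the Cauchy–Schwarz inequality, $A_+$ has norm at most $\sqrt{m+1}\,\|S\|_2$ on level $m$.

Both $\Gamma_0$ and $\Gamma_1$ lie in the disc $\{|1-z|^2\le2(1-|z|^2)\}$, and hence so does $\Gamma$. Since $(m+1)x^m(1-x)\le1$ on $[0,1]$,
$$\|T_zA_+-A_+T_z\|\le\|S\|_2\sup_m\sqrt{m+1}\,|z|^m|1-z|\le\sqrt2\,\|S\|_2.$$
The adjoint obeys the same bound, and the level-preserving part commutes with $T_z$. Average over $\theta$.

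(iii) Put $s=1-1/(\varepsilon N)$ and $g'=g-T_sg$. Since $|g'|\le2$,
$$\|g'\|_4^4\le4\|g'\|_2^2\le4(1-s)\mathcal E(g).$$
Lemma 6.1 gives $\|(\Pi-I)g'\|_*\le2\|g'\|_4$.

The analytic function $w\mapsto(T_w-T_s)(g-e)$ vanishes at $s$, and its $*$-norm is at most $2\|g-e\|_4$ on $\Gamma$. The set $\Gamma$ contains $zs$ and the disc of radius $(1-s)/3$ about $s$. Schwarz's lemma therefore gives
$$\|(T_{zs}-T_s)g\|_*\le2\|g-e\|_4\min\{1,3\varepsilon N|1-z|\}.$$
Averaging and using (7), we find $\|(\Pi-I)T_sg\|_*\le C\sqrt\varepsilon\,\|g-e\|_4$. Add the two estimates. □

For $h\ge0$, write $\operatorname{Ent}h=E[h\log h]-Eh\log Eh$.

**LEMMA 6.3.** *Let finitely many functions $h_l\ge0$ satisfy $\sum_lh_l\le1$. Put*
$$p_l=Eh_l,\quad H_l=p_l+\operatorname{Ent}h_l,\quad\psi_l=\sqrt{T_\rho h_l},\quad q_l=\Pi\psi_l,\quad s_l=T_\rho(q_l^2).$$
*Then $\|q_l-\psi_l\|_2^2\le CH_l/N$.*

*Let $\beta'$ be any random point whose law agrees with the product law on functions of coordinate degree at most $4N$. For every set $\mathcal I$ of indices and $1/N\le\varepsilon\le1$,*
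$$E\Big(\sum_{l\in\mathcal I}s_l(\beta')-1\Big)_+\le C\sum_{l\in\mathcal I}\Big(\varepsilon p_l+\frac{H_l}{\varepsilon^2N}\Big). \tag{8}$$

PROOF. We begin with the standard entropy dissipation estimate
$$\mathcal E\big(\sqrt{T_\rho h}\big)\le\operatorname{Ent}(h)/4\tau. \tag{9}$$
Let $h^{(t)}=T_{e^{-t}}h$. The inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ gives
$$-\frac{d}{dt}\operatorname{Ent}h^{(t)}=\sum_iE\big[(h^{(t)}-E_ih^{(t)})\log h^{(t)}\big]\ge4\mathcal E\big(\sqrt{h^{(t)}}\big).$$
The right side is nonincreasing in $t$. To see this, write $\mathcal E(\sqrt h)=\sum_i\big(Eh-E(E_i\sqrt h)^2\big)$. Resampling coordinate $i$ cannot decrease $E_i\sqrt h$. Resampling the other coordinates cannot decrease $E(E_i\sqrt h)^2$, because $h\mapsto(E_i\sqrt h)^2$ is concave. Integration over $[0,\log(1/\rho)]$ now proves (9). With Lemma 6.2(i), this gives the first assertion.

Let $h$, $p$, $H$, and $W$ be the sums over $\mathcal I$ of $h_l$, $p_l$, $H_l$, and $s_l$. Put
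$$g=\big(\sqrt{T_\rho(1-h)},\,(\psi_l)_{l\in\mathcal I}\big),\qquad e=(1,0,\dots,0).$$
Then $|g|=1$ and $|g-e|^2\le2T_\rho h$, so $\|g-e\|_4^4\le4p$. Also $\operatorname{Ent}(1-h)\le-(1-p)\log(1-p)\le p$, so (9) gives $\mathcal E(g)\le H/4\tau$.

Let $Z=T_\rho|\Pi g|^2-1$. Expanding the square shows that $\|Z\|_2\le2\|\Pi g-g\|_2+\|\Pi g-g\|_*^2$. By Lemma 6.2,
$$EZ^2\le C\big(\varepsilon^2p+H/(\varepsilon N)\big).$$
Since $0\le W\le1+Z$, we have pointwise
$$(W-1)_+\le\varepsilon W+Z^2/4\varepsilon.$$
The right side has coordinate degree at most $4N$, so its expectation at $\beta'$ equals its expectation under the product law. Finally, $EW=\sum_{l\in\mathcal I}\|q_l\|_2^2\le p$. □

## 7. Transferring the bound to the moment class.

It remains to turn the approximate weights into an inequality with no additive error. We do so by bounding every error by a small multiple of the quantities being compared.

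PROOF OF PROPOSITION 3.3. Constants in this proof depend only on $\tau$ and $R$. Let $\varepsilon\in(0,1)$ be a constant to be chosen at the end. Put $N=\lceil\varepsilon^{-3}\log(eK)\rceil$, and assume $k\ge4nN+2$.

Let $X\in\mathcal P_k$ and $\beta'=\beta(X)$. We apply §6 to the support of $\beta$. The marginals of $\beta'$ and $\beta$ agree, so $\beta'$ lies in this space. If $v$ has coordinate degree at most $4N$, then $E[v(\beta')\mid X]$ is a polynomial of degree at most $4nN$. Consequently,
$$E[v(\beta')w(X)]=E[v(\beta)w(\xi)] \tag{10}$$
for every such $v$ and every polynomial $w$ of degree at most two.

*Step 1. Normalization.* Put $x_j=E[g_j\zeta]$. Since $\sum_j\alpha_jx_j=0=EX$, we may subtract a supporting affine function and assume $f\ge0=f(0)$. Let $\ell_j(x)=t_j\cdot x-c_j$ support $f$ at $\rho^3x_j$. Then $c_j\ge0$. Put $\sigma_j=|t_j|$, $S_j=t_j\cdot\zeta$, and
$$F=Ef(X),\quad P=\sum_j\alpha_jE[g_j(S_j)_+],\quad\bar c=\sum_j\alpha_jc_j,\quad U=P+\bar c+\sum_j\alpha_j\sigma_j.$$

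The variable $t_j\cdot X$ is centered, with second moment $\sigma_j^2$ and fourth moment at most $3R^2\sigma_j^4$. Hölder's inequality gives $E(t_j\cdot X)_+\ge\sigma_j/4R$. Since $f(x)\ge(t_j\cdot x)_+-c_j$, we get $\sigma_j\le4R(F+c_j)$. Hence
$$U\le C(P+F+\bar c). \tag{11}$$

*Step 2. Splitting the scenarios.* For $l=(j,m)$ with $\sigma_j>0$ and $m=0,1,\dots$, define
$$h_l=\alpha_jg_j\,1\{m\sigma_j\le S_j<(m+1)\sigma_j\},\qquad u_l=(m+1)\sigma_j+c_j.$$
Keep the finitely many nonzero $h_l$, and use the notation of Lemma 6.3. Below, $j$ and $m$ always denote the entries of $l$. We have $\sum_lE[h_lS_j]=P$ and $\sum_lu_lp_l\le U$.

Let $\pi_l=p_l/\alpha_j$. By (2), (3), and the Cauchy–Schwarz inequality, $\pi_l\le\sqrt K\,e^{-m^2/4R^2}$. Jensen's inequality and $\log(1/x)\le2/\sqrt x$ give
$$\frac{\operatorname{Ent}h_l}{\alpha_j}\le\pi_l\log\frac K{\pi_l^2}\le3\pi_l\log K+4\sqrt{\pi_l/K}\le3\pi_l\log K+4e^{-m^2/8R^2},$$
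where we used $K\ge1$. Summing yields
$$\sum_lu_lH_l\le C\log(eK)\,U. \tag{12}$$

*Step 3. Weights with sum at most one.* Order the indices so that $u_l$ is nonincreasing. Let $W_l$ be the partial sums of the $s_l$, with $W_0=0$, and put
$$\lambda_l=\min\{1,W_l\}-\min\{1,W_{l-1}\}.$$
Then $0\le\lambda_l\le s_l$ and $\sum_l\lambda_l\le1$. Define
$$\Delta_l=E[(s_l-\lambda_l)(\beta')],\qquad\Delta'_l=\|q_l-\psi_l\|_2^2.$$
The partial sums of the $\Delta_l$ are $E(W_l(\beta')-1)_+$. By (10), we may apply (8) to each of them. Summation by parts, together with (12) and the first assertion of Lemma 6.3, gives
$$\sum_lu_l(\Delta_l+\Delta'_l)\le C\sum_lu_l\Big(\varepsilon p_l+\frac{H_l}{\varepsilon^2N}\Big)\le C\varepsilon U. \tag{13}$$

*Step 4. Weighted expectations.* We have $T_\rho S_j=\rho S_j$ and, by (2), $T_\rho S_j^2\le S_j^2+R^2\sigma_j^2$. Thus
$$\|S_j\psi_l\|_2^2=E[h_lT_\rho S_j^2]\le Cu_l^2p_l.$$
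Since $\|S_j\|_2\le\sigma_j$, Lemma 6.2(i)–(ii) gives a bound of the same form for $S_jq_l$. Therefore
$$\|(\rho S_j-c_j)\psi_l\|_2+\|(\rho S_j-c_j)q_l\|_2\le Cu_l\sqrt{p_l}. \tag{14}$$

Given $\beta$, the components of $\xi$ are independent with means $\zeta_i$. Use (10), condition on $\beta$, and move $T_\rho$ to the other factor. With the variance bound in (2), this gives
$$E[s_l(\beta')\ell_j(X)]=E[q_l^2(\rho S_j-c_j)], \tag{15}$$
$$E[s_l(\beta')\ell_j(X)^2]\le E\big[q_l^2\big((\rho S_j-c_j)^2+2R^2\sigma_j^2\big)\big]\le Cu_l^2p_l. \tag{16}$$

By (14), the right side of (15) differs by at most $Cu_l\sqrt{p_l\Delta'_l}$ from
$$E[\psi_l^2(\rho S_j-c_j)]=E[h_l(\rho^2S_j-c_j)].$$
By (16) and the Cauchy–Schwarz inequality, replacing $s_l$ by $\lambda_l$ changes the left side of (15) by at most $Cu_l\sqrt{p_l\Delta_l}$.

*Step 5. Conclusion.* Because $f\ge0$, $f\ge\ell_j$, and $\sum_l\lambda_l\le1$, we have $f(X)\ge\sum_l\lambda_l(\beta')\ell_j(X)$. Step 4, the Cauchy–Schwarz inequality, and (13) now give
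$$F\ge\rho^2P-\bar c-C\sum_lu_l\sqrt{p_l(\Delta_l+\Delta'_l)}\ge\rho^2P-\bar c-C\sqrt\varepsilon\,U.$$
By (11),
$$(1+C\sqrt\varepsilon)(F+\bar c)\ge(\rho^2-C\sqrt\varepsilon)P,$$
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $\rho^2-C\sqrt\varepsilon\ge\rho^3(1+C\sqrt\varepsilon)$. Then
$$F\ge\rho^3P-\bar c\ge\sum_j\alpha_j(\rho^3t_j\cdot x_j-c_j)=\sum_j\alpha_jf(\rho^3x_j).\qquad\square$$

## 8. Summary.

We have characterized distributional lower bounds of order $k$ for the moments of a bounded product distribution. Up to a contraction by $1-\delta$ and a constant factor in the order, they are the distributions that are valid under independence and stay within distance of order $\sqrt k$ of the mean. Under Assumption A, the constants are independent of the dimension. In the same sense, a partition into $N$ equally likely cells costs $O(\log N)$ orders of moments, and branching into $M$ cases gains no more than raising the order to $O(k+\log M)$.

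The result is structural. We have not optimized the constant in Theorem 3.1(b), and the value given by the proof is likely too large for direct numerical use. The theorem also does not compute the infimum in (1) for a particular $f$, which can exceed every distributional bound. Two questions left open here are the best dependence on $\delta$ and the corresponding characterization for moments that do not come from a product distribution.
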